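# Exact sample sizes for learning ideal Boolean classifiers from tabular data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaakkola et al. proved that $2\ln(2^{|\tau|+1}/\delta)/\varepsilon^2$ rows of data suffice for the empirical ideal classifier over a vocabulary $\tau$ to be correct on all $\varepsilon$-separated types with probability $1-\delta$. We replace this bound by the exact answer. For every vocabulary, every $\varepsilon$ and every $\delta\le 1/10$, the optimal sample size equals the number of tosses needed to find the likelier side of a single coin of bias $\varepsilon$. The empirical ideal classifier attains it when ties are broken at random. For the original tie rule, we determine the required sample size to within one row. We also treat larger $\delta$ when $\varepsilon$ is small. The hardest distribution is then uniform on some set of types, and the single-coin formula stops being valid at a threshold $\delta_*\approx0.171$.

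## 1 Introduction

Short Boolean formulas are among the few classifiers that a person can understand by reading them. Jaakkola, Janhunen, Kuusisto, Rankooh and Vilander [3] obtain such formulas from tabular data. They select a small set $\tau$ of Boolean attributes and hold a majority vote within each *type*, that is, each combination of attribute values. The result is called the empirical ideal classifier.

A reader of the formula will want to know that its individual cases are right, so good average accuracy is not enough. Theorem 3.1 of [3] gives a guarantee of this kind. Call a type $\varepsilon$-separated if its probabilities of occurring with the two labels differ by at least $\varepsilon$. The theorem says that if the sample size satisfies
$$n\ge \frac{2\ln(2^{|\tau|+1}/\delta)}{\varepsilon^2},\tag{1}$$
then with probability at least $1-\delta$ the vote is correct in every $\varepsilon$-separated type. In this article we determine how many rows this guarantee really requires.

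### 1.1 Overview of the results

Our main result is that for $\delta\le1/10$, getting all the separated types right costs not one row more than getting a single type right. The worst-case failure probability is exactly a binomial tail, and no learning method has a smaller one. The statement is not asymptotic and holds for any number of attributes. For example, with ten attributes, $\varepsilon=0.05$ and $\delta=0.01$, the bound (1) asks for 9784 rows. The optimal number is 2163.

The proof rests on one inequality. If at least two types are separated, then a separated type of probability $p$ is misclassified at most $3p^2-2p^3$ times as often as the single coin. These factors sum to at most one, so the union bound over types is free of cost.

Some restriction on $\delta$ is necessary. Our second result identifies a hardest distribution for all large samples with $n\varepsilon^2$ bounded away from zero. It yields the optimal constant for every $\delta\in(0,1)$ and locates the point where two types become harder than one.

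### 1.2 Further related work

A vocabulary-free bound of order $\ln(2/\delta)/\varepsilon^2$ already follows from results on estimating distributions in the maximum norm. The standard bound recalled by Kontorovich and Painsky [4] gives $(2+\sqrt{2\ln(1/\delta)})^2/\varepsilon^2$. Cohen, Kontorovich and Livshitz [1] show that a two-point distribution is hardest for that estimation problem up to a constant factor. Under a normal approximation, Thompson [8] found uniform worst cases for simultaneous multinomial confidence intervals. Our contribution is thus the exact value, and not the order of growth.

The closest exact result that we know is due to Kontorovich and Pinelis [5]. They show that voting minimizes the worst-case *expected excess risk* on a finite domain, and they find the asymptotics of that risk. Our Lemma 5.1 adapts their argument with random signs. The main work here is the remaining maximization over distributions.

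Among our tools, Lemma 5.2 is a discrete analogue of Craig's formula for the normal tail [2]. Its telescoping step appears for the binomial distribution in Telgarsky [7]. Lemma 5.3 is a form of Wallace's bounds for Student's distribution [9]. We include proofs of all three lemmas.

## 2 Preliminaries

We use the setting of [3]. A **vocabulary** $\tau$ is a finite set of proposition symbols, and $q\notin\tau$ is the target. A **$\tau$-type** is a conjunction that fixes the truth value of every symbol of $\tau$. There are $K=2^{|\tau|}$ types. A **sample** $M$ of size $n$ consists of $n$ independent rows drawn from a distribution $\mu$ on the $(\tau\cup\{q\})$-types.

The **mass** of a $\tau$-type $t$ is $\mu(t\land q)+\mu(t\land\neg q)$, and its **gap** is $\mu(t\land q)-\mu(t\land\neg q)$. Throughout, $0<\varepsilon<1$. A type is **separated** if its gap has absolute value at least $\varepsilon$.

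The **ideal classifier** accepts the types of nonnegative gap. The **empirical ideal classifier** $\varphi^M_{\mathrm{id}}$ accepts a type that occurs in $M$ if at least half of its occurrences satisfy $q$, and it rejects all other types. The **fair classifier** also follows the majority, but it decides tied and unseen types by independent fair coins. A classifier **fails** if it differs from the ideal classifier on some separated type.

A **learner** is any map, possibly randomized, from samples to formulas over $\tau$. We define
$$R_n(\tau,\varepsilon)=\inf_{\text{learners}}\ \sup_\mu\ \Pr[\text{the output fails}],\qquad N(\tau,\varepsilon,\delta)=\min\{n\ge1: R_n(\tau,\varepsilon)\le\delta\}.$$

For a binomial variable $B$ with parameters $n$ and $(1+\varepsilon)/2$, put
$$\alpha_n=\Pr[B\le n/2],\qquad \beta_n=\Pr[B<n/2]+\tfrac12\Pr[B=n/2].$$
We write $\phi$ and $\Phi$ for the standard normal density and distribution function. We let $Q=1-\Phi$ and $z_\delta=Q^{-1}(\delta)$. Finally, $s=\sqrt{1-\varepsilon^2}$ and $L=-\ln(1-\varepsilon^2)$.

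## 3 Exact bounds on sample size

### 3.1 High confidence

A distribution with all its mass on one type of gap $\pm\varepsilon$ is just a biased coin. The main theorem says that no distribution is harder. It is proved in Appendix 5.2.

**Theorem 3.1.** *Let $\tau$ be any vocabulary, let $0<\varepsilon<1$ and let $n\ge1$.*

*(a) If $\beta_n\le1/10$, then $R_n(\tau,\varepsilon)=\beta_n$, and the fair classifier attains this value.*

*(b) If $n$ is even and $\alpha_n\le1/10$, then the maximum over $\mu$ of the probability that $\varphi^M_{\mathrm{id}}$ fails is exactly $\alpha_n$. For every larger sample size it is at most $\alpha_n$.*

*(c) Let $M_j$ be the first $j$ rows of an infinite sample. If $\beta_n\le1/10$, then the maximum over $\mu$ of the probability that $\varphi^{M_j}_{\mathrm{id}}$ fails for some $j\ge n$ is exactly $2\beta_n$.*

If all types are separated, a classifier that does not fail is equivalent to the ideal classifier. The upper bounds then apply to recovering the entire ideal classifier.

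**Corollary 3.2.** *For every $\tau$, every $\varepsilon$ and every $0<\delta\le1/10$,*
$$N(\tau,\varepsilon,\delta)=\min\{n:\beta_n\le\delta\}.\tag{2}$$
*This number is odd and lies in the interval $[z_\delta^2/L-1,\ z_\delta^2/L+2)$. If $n^*$ is the least even $n$ with $\alpha_n\le\delta$, then the sample size from which on $\varphi^M_{\mathrm{id}}$ fails with probability at most $\delta$ for all $\mu$ is $n^*-1$ or $n^*$.*

*Proof.* Lemma 5.1 gives $R_n\ge\beta_n$ for all $n$, so (2) follows from part (a). The parity and the interval come from Lemma 5.3. The last claim follows from part (b), since at an even size $n$ a single type of mass $1$ and gap $-\varepsilon$ causes failure with probability $\alpha_n$. ∎

For an illustration, take $\varepsilon=0.05$ and $\delta=0.01$. Then $z_\delta^2/L=2162.05\ldots$, and the only odd integer in the interval is 2163. So 2163 rows suffice for any number of attributes, and no learner can manage with 2162.

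### 3.2 Arbitrary confidence

For every $\delta\in(0,1)$, the dependence on $\tau$ in (1) can simply be deleted: $n\ge2\ln(2/\delta)/\varepsilon^2$ suffices under any tie rule. This is an easy Chernoff estimate, given in Appendix 5.1. The exact answer is more delicate, because several types can now be harder than one.

Let $\mu_k$ be a distribution with $k$ types of mass $1/k$ and gap $\varepsilon$. Let $z_*$ be the positive solution of $\Phi(z)=\Phi(\sqrt2\,z)^2$, which is unique by Lemma 5.6, and put $\delta_*=Q(z_*)$. Numerically, $z_*\approx0.950$ and $\delta_*\approx0.171$. The next theorem is proved in Appendix 5.3.

**Theorem 3.3.** *For every $\eta>0$ there is an $n_0$ such that the following holds for all $\tau$, all $n\ge n_0$ and all $\varepsilon\ge\eta/\sqrt n$. The value $R_n(\tau,\varepsilon)$ is exactly the largest failure probability of the fair classifier under the distributions $\mu_k$, where $1\le k\le\min(K,1/\varepsilon)$. If $\eta>z_*$, this value is $\beta_n$. Moreover, as $n\to\infty$, uniformly in such $\tau$ and $\varepsilon$,*
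$$R_n(\tau,\varepsilon)=1-\min_{1\le k\le K}\Phi\big(\varepsilon\sqrt{nk}\big)^k+o(1).\tag{3}$$

**Corollary 3.4.** *For every $\tau$ and every $\delta\in(0,1)$,*
$$\lim_{\varepsilon\to0}\varepsilon^2N(\tau,\varepsilon,\delta)=\max_{1\le k\le K}\frac1k\Big(\max\big\{0,\Phi^{-1}\big((1-\delta)^{1/k}\big)\big\}\Big)^2.$$
*If $\delta<\delta_*$, then (2) holds for all sufficiently small $\varepsilon$ and all $\tau$. If $\delta_*<\delta<1/2$ and $\tau\neq\varnothing$, then (2) is false for all sufficiently small $\varepsilon$.*

*Proof.* The value $R_n$ is nonincreasing in $n$, and $\min_k\Phi(z\sqrt k)^k$ is continuous and strictly increasing in $z$. Inverting (3) gives the limit.

For $\delta<1/2$, Lemma 5.3 shows that the least $n$ with $\beta_n\le\delta$ satisfies $\varepsilon\sqrt n\to z_\delta$. If $z_\delta>z_*$, then $R_n=\beta_n$ for this $n$ once $\varepsilon$ is small, which gives (2). If $z_\delta<z_*$, then $\Phi(\sqrt2z_\delta)^2<1-\delta$ by Lemma 5.6. For $K\ge2$ the limit therefore exceeds $z_\delta^2$. ∎

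## 4 Conclusions

At confidence levels of 90 percent and above, the sample size problem of [3] has an exact solution that does not involve the vocabulary. At lower confidence our exact results need a large sample, and the proof gives no explicit $n_0$. We leave open whether (2) holds for all $\varepsilon$ when $1/10<\delta<\delta_*$. As in the theorem of [3], the vocabulary is fixed in advance, so the results apply after feature selection when the features are selected on separate data.

## 5 Appendix

We use two known facts about $h=\phi/Q$. The first is the classical Mills ratio bound $h(z)\le z+1/z$ for $z>0$. The second is that $0<h'<1$ and $h''>0$ on all of $\mathbb R$ [6]. We write $y_+=\max(y,0)$.

### 5.1 Reduction to random walks

For $\varepsilon\le p\le1$, let $S^p_j$ be the walk from $0$ whose steps are $+1$, $-1$ and $0$ with probabilities $a=(p+\varepsilon)/2$, $b=(p-\varepsilon)/2$ and $1-p$. Put $r=2\sqrt{ab}=\sqrt{p^2-\varepsilon^2}$ and
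$$\alpha_n(p)=\Pr[S_n^p\le0],\qquad\beta_n(p)=\Pr[S_n^p<0]+\tfrac12\Pr[S_n^p=0].$$
Thus $\alpha_n(1)=\alpha_n$ and $\beta_n(1)=\beta_n$.

The **lead** of a separated type is the number of its rows with the ideal label minus the number with the other label. Flipping ideal labels independently with a suitable probability reduces the absolute gap to $\varepsilon$. This preserves the mass $p$ and can only lower the lead. Hence the lead dominates a copy of $S^p_j$ at all times $j$.

Markov's inequality for $(b/a)^{S_n^p/2}$, with continuity at $b=0$, gives
$$\alpha_n(p)\le(1-p+r)^n\le e^{-n\varepsilon^2/(2p)}.\tag{4}$$
If $n\varepsilon^2/2\ge\ln(2/\delta)$ and $\delta<1$, the right side is at most $(\delta/2)^{1/p}\le\delta p$. Summing over the separated types proves the first claim of Section 3.2.

A **profile** is a vector $\mathbf p=(p_1,\dots,p_k)$ with $1\le k\le K$, all $p_i\ge\varepsilon$ and $\sum p_i\le1$. Take types $t_1,\dots,t_k$ with masses $p_i$ and gaps $\varepsilon$, and give any remaining mass to a dummy outcome. Let $G_n(\mathbf p)$ be the probability that the fair classifier is correct on all the $t_i$.

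**Lemma 5.1.** *The fair classifier attains $R_n$, and $R_n=1-\min_{\mathbf p}G_n(\mathbf p)$. The minimum is attained at a profile with sum $1$. Also $\beta_n(p)\le\beta_n\le R_n$.*

*Proof.* By symmetry between the labels and the flipping argument, the fair classifier succeeds with probability at least $\min G_n$ under every $\mu$. The minimum exists by compactness.

Fix $\mathbf p$ and give the $k$ gaps independent uniform signs. The likelihood of the sign vector is a product over $i$. Its $i$th factor is maximized by the majority sign, and by both signs at a tie. So the fair classifier maximizes the average probability of guessing all the signs, and this maximum is $G_n(\mathbf p)$.

A learner can replace each dummy outcome by $t_1$ with a uniformly random label. This simulates the profile $\mathbf p'$ obtained by adding the missing mass to $p_1$. Hence $G_n(\mathbf p')\le G_n(\mathbf p)$, and the minimum is attained at a profile with sum $1$. For that profile, every learner fails with probability at least $1-\min G_n$ under some choice of signs. Taking $k=1$ in these arguments gives the last claim. ∎

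From now on, $C$ is the cosine of a uniform angle in $[0,\pi]$, and $Y_p=p+rC$. We write $Y$ when $p$ is clear. Note that $0<Y<2$.

**Lemma 5.2.** *For every $n\ge0$ and every continuous $f$ on $(0,\infty)$,*
$$\mathbb E f(Y)=\mathbb E\Big[\frac\varepsilon Y\, f\Big(\frac{\varepsilon^2}Y\Big)\Big],\tag{5}$$
$$\Pr[S_n^p=0]=\mathbb E(1-Y)^n=\mathbb E\Big[\frac\varepsilon Y\Big(1-\frac{\varepsilon^2}Y\Big)^n\Big],\tag{6}$$
$$2\beta_n(p)=\varepsilon\sum_{j\ge n}\Pr[S^p_j=0]=\mathbb E\Big[\frac\varepsilon Y(1-Y)^n\Big]=\mathbb E\Big(1-\frac{\varepsilon^2}Y\Big)^n.\tag{7}$$
*Moreover, $2\beta_n(p)=\Pr[S_j^p\le0\text{ for some }j\ge n]$.*

*Proof.* If $r=0$, then $Y=\varepsilon$ and (5) is trivial. Otherwise $Y$ has density $1/(\pi\sqrt{2py-y^2-\varepsilon^2})$, and (5) is the substitution $y\mapsto\varepsilon^2/y$.

The probability in (6) is the constant term of $(1-p+a\zeta+b/\zeta)^n$. It depends on $a$ and $b$ only through $ab$. We may therefore replace both by $-r/2$ and average over $|\zeta|=1$. Together with (5), this gives (6).

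Reflecting paths gives $\Pr[S_j^p=-i]=(b/a)^i\Pr[S_j^p=i]$ for $i\ge1$. Hence the steps from $1$ and $-1$ to $0$ cancel in the difference $\beta_j(p)-\beta_{j+1}(p)$, which equals $\frac\varepsilon2\Pr[S_j^p=0]$. Since $\beta_j(p)\to0$, summing over $j\ge n$ and using (6) and (5) gives (7).

Finally, the walk reaches $0$ from $i\ge1$ with probability $(b/a)^i$. By the reflection identity, the last probability in the lemma is $\Pr[S_n^p\le0]+\Pr[S_n^p<0]$. ∎

**Lemma 5.3.** *For odd $n$, we have $Q(\sqrt{(n+1)L})\le\beta_{n+1}=\beta_n\le Q(\sqrt{nL})$.*

*Proof.* The equality follows from (7). Now $\beta_n$ is the probability that the median of $n$ independent uniform points of $[-1,1]$ exceeds $\varepsilon$. So $2\beta_n=\Pr[U>\varepsilon]$, where $U$ has density proportional to $(1-u^2)^{(n-1)/2}$ on $(0,1)$. The variable $\sqrt{-\ln(1-U^2)}$ has density proportional to
$$v\,e^{-(n+1)v^2/2}\big/\sqrt{1-e^{-v^2}},\qquad v>0.$$
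The ratio of this function to $e^{-(n+1)v^2/2}$ increases, and its ratio to $e^{-nv^2/2}$ decreases. Its tail at $\sqrt L$ therefore lies between the two corresponding half-normal tails. ∎

### 5.2 Proof of Theorem 3.1

The following lemma is the core of the argument. Put $m(p)=3p^2-2p^3$.

**Lemma 5.4.** *Let $\varepsilon\le p\le1-\varepsilon$.*

*(i) If $\beta_n\le1/10$, then $\beta_n(p)\le m(p)\beta_n$.*

*(ii) If $n$ is even and $\alpha_n\le1/10$, then $\alpha_n(p)\le m(p)\alpha_n$.*

*Proof.* In both parts $\beta_n\le1/10$ and $\varepsilon\le1/2$. Put
$$x=\frac{1-p}p,\qquad v=\frac1s-1=e^{L/2}-1,\qquad\psi(y)=\Big(1-\frac{\varepsilon^2}y\Big)_+^n .$$
The plan is to compare $\psi(Y_p)$ with $\psi(pY_1)$ in expectation, and then $\psi(pY_1)$ with $\psi(Y_1)$ pointwise.

**Step 1: elementary estimates.** The number $\beta_n$ is nonincreasing in $n$ and in $\varepsilon$, and at $\varepsilon=1/2$ we have $\beta_6=106/1024>1/10$. Hence $n\ge7$. Since $z_{0.1}^2>1.64$, Lemma 5.3 gives $(n+1)L\ge1.64$. Using $e^y-1\ge y+y^2/2$ and $n\ge7$, we get
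$$nv\ge0.82\Big(1-\frac1{n+1}\Big)\Big(1+\frac{0.41}{n+1}\Big)>\frac34.\tag{8}$$

Also $\varepsilon^2=2s\sinh(L/2)\ge sL$, so $(n+1)\varepsilon^2\ge1.64s$. For $\varepsilon\le1/5$ this is at least $8/5$. For $\varepsilon\ge1/5$ it is at least $1.64\sqrt{3/2}\,(1-\varepsilon)\ge2p$. Thus
$$(n+1)\varepsilon^2\ge\min(2p,\,8/5).\tag{9}$$

Write $m(p)=e^{-\ell(x)}$, where
$$\ell(x)=3\ln(1+x)-\ln(1+3x),\qquad \ell'(x)=\frac{6x}{(1+x)(1+3x)}.$$
The function $\frac34x-\ell(x)$ decreases only on $[1/3,1]$. It exceeds $3/56$ at $x=1/4$ and at $x=1$, because $\ell(1/4)=\ln(125/112)<0.11$ and $\ell(1)=\ln2$. Hence
$$m(p)\ge e^{-\frac34(x-\frac1{14})}\qquad\text{for }x\ge1/4.\tag{10}$$
On $[0,1/4]$ the function $\ell$ is convex, so $\ell(x)\le0.44x$. There we also have $e^{-0.44x}-e^{-0.7x}\ge0.26xe^{-0.175}\ge x/5$. Hence
$$m(p)\ge e^{-0.7x}+x/5\qquad\text{for }x<1/4.\tag{11}$$

**Step 2: a reflection inequality.** For $j\in\{n-1,n\}$, let $\chi_j(y)=(y-\varepsilon^2)_+^j\,y^{-n-1}$. We claim that
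$$(n+1)\varepsilon^2\ge(n+1-j)p\quad\Longrightarrow\quad\chi_j(p+u)\ge\chi_j(p-u)\ \text{ for }0\le u<p.\tag{12}$$
This is trivial if $u\ge p-\varepsilon^2$. Otherwise, convexity of $\operatorname{artanh}$ on $[0,1)$ and the hypothesis give
$$j\operatorname{artanh}\frac u{p-\varepsilon^2}\ \ge\ \frac{jp}{p-\varepsilon^2}\operatorname{artanh}\frac up\ \ge\ (n+1)\operatorname{artanh}\frac up,$$
which is the logarithmic form of the conclusion.

**Step 3: from $Y_p$ to $pY_1$.** We show that
$$\mathbb E\psi(Y_p)\le\mathbb E\psi(pY_1)+2\beta_n\cdot\frac x8\,\mathbf 1_{\{x<1/4\}}.\tag{13}$$
Let $A(\rho)=\mathbb E\psi(p+\rho C)$. The two expectations are $A(r)$ and $A(ps)$, and $r\le ps$. We have $A'(\rho)=\mathbb E[C\psi'(p+\rho C)]$ and $\psi'=n\varepsilon^2\chi_{n-1}$. If $(n+1)\varepsilon^2\ge2p$, then $A'\ge0$ by (12) and the symmetry of $C$, and (13) follows.

Otherwise, (9) forces $p>4/5$. Then $x<1/4$, $\varepsilon<1/5$ and $8/5\le(n+1)\varepsilon^2<2$. For $u=\varepsilon^2/y\le1$, the bound $\binom{n+1}2u^2(1-u)^{n-1}\le1$ gives
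$$0\le\psi'(y)=\frac n{\varepsilon^2}u^2(1-u)^{n-1}\le\frac2{(n+1)\varepsilon^2}\le\frac54.$$
As $\mathbb E(-C)_+=1/\pi$, we get $A'\ge-2/5$. Since $ps\ge r\ge0.96p$ and $1-p^2\le2px$,
$$ps-r=\frac{\varepsilon^2(1-p^2)}{ps+r}\le\frac x{24}.$$
So $A(r)-A(ps)\le x/60$. Finally, $(n+1)L\le2/s<9/4$, and Lemma 5.3 gives $\beta_n\ge Q(3/2)>1/15$. This proves (13).

**Step 4: from $pY_1$ to $Y_1$.** Both $\psi(pY_1)$ and $\psi(Y_1)$ vanish unless $Y_1>\varepsilon^2$. On that event put $V=\varepsilon^2/(Y_1-\varepsilon^2)$. Since $Y_1\le1+s$, we have $V\ge v$. Also
$$\psi(pY_1)=\psi(Y_1)(1-xV)_+^n\le\psi(Y_1)e^{-nxV}.$$
For even $n$, (7) gives $\mathbb E\psi(Y_1)\le2\beta_n$, so
$$\mathbb E\psi(pY_1)\le2\beta_ne^{-nvx}\qquad(n\text{ even}).\tag{14}$$
For odd $n$, use (7), the symmetry of $Z=1-Y_1$, and then (5):
$$2\beta_n=\varepsilon\,\mathbb E\Big[Z_+^n\Big(\frac1{1-Z}-\frac1{1+Z}\Big)\Big]=\mathbb E\Big[\frac\varepsilon{Y_1}Z_+^n\frac{2Z}{1+Z}\Big]=\mathbb E\Big[\frac{\psi(Y_1)}{1+V/2};\ Y_1>\varepsilon^2\Big].$$
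Since $1+V/2\le e^{V/2}$, we obtain
$$\mathbb E\psi(pY_1)\le2\beta_ne^{-(nx-1/2)v}\qquad(n\text{ odd},\ nx\ge1/2).\tag{15}$$

**Step 5: proof of (i).** For even $n$ we have $\beta_n(p)\le\beta_{n-1}(p)$ and $\beta_n=\beta_{n-1}$. We may therefore assume that $n$ is odd. Then $2\beta_n(p)\le\mathbb E\psi(Y_p)$ by (7).

If $x\ge1/4$, then (8) and $n\ge7$ give $(nx-\frac12)v\ge\frac34(x-\frac1{14})$. Now (13), (15) and (10) prove the claim.

If $x<1/4$, then $\varepsilon<1/5$, and (9) gives $nx\ge n\varepsilon\ge8/(5\varepsilon)-\varepsilon>7.5$. Hence $(nx-\frac12)v\ge\frac{14}{15}nvx\ge0.7x$. Now (13), (15) and (11) prove the claim.

**Step 6: proof of (ii).** By (6), $\Pr[S^1_j=0]=\mathbb E(sC)^j$. This vanishes for odd $j$, and $\Pr[S^1_{j+2}=0]\le s^2\Pr[S^1_j=0]$. So (7) gives $2\beta_n\le\Pr[S_n^1=0]/\varepsilon$, that is,
$$(1+\varepsilon)\beta_n\le\alpha_n.\tag{16}$$

Let $\lambda=nL/2$ and $w=\varepsilon/(1+\varepsilon)\le1/3$. By Lemma 5.3 and (16),
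$$Q(\sqrt{2\lambda})\le\frac{0.1}{1+\varepsilon}\le\frac{Q(\sqrt{1.64})}{1+\varepsilon}.$$
For $y\ge0.82$, the Mills ratio bound shows that $-\ln Q(\sqrt{2y})$ has derivative at most $1+1/1.64<1/0.62$. Therefore $\lambda\ge0.82+0.62\ln(1+\varepsilon)$. We also have $nv\ge\lambda(1+L/4)$, $L\ge w^2$ and $\ln(1+\varepsilon)\ge w+w^2/2$. Together these give
$$nv-w\ge0.82-0.38w+0.51w^2\ge3/4,\tag{17}$$
where the quadratic is minimized on $[0,1/3]$ at $w=1/3$.

By (6) and (7), $2\alpha_n(p)=\mathbb E[(1+\varepsilon/Y)(1-\varepsilon^2/Y)^n]$ with $Y=Y_p$. Split this expectation as $E_1+E_2$, according to whether $Y\ge\varepsilon^2$ or $Y<\varepsilon^2$.

By (9), we may apply (12) with $j=n$. It gives $\mathbb E[(Y-p)\psi(Y)/Y]\ge0$, so $E_1\le(1+\varepsilon/p)\mathbb E\psi(Y)$. Since $1+\varepsilon/p=(1+\varepsilon)(1+wx)$, the estimates (13), (14), (16) and (17) yield
$$E_1\le2\alpha_n\Big(e^{-3x/4}+\frac x7\mathbf 1_{\{x<1/4\}}\Big).$$

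By (5), $E_2=\mathbb E[(1+\varepsilon/Y)(Y-1)_+^n]$. If $Y>1$, then $C>0$ and $Y-1\le psC-(1-p)\le(2p-1)sC$. Hence
$$E_2\le2(2p-1)_+^n\,\mathbb E(sC)_+^n=(2p-1)_+^n\Pr[S_n^1=0]\le(2p-1)^n_+\alpha_n.$$
We conclude that
$$\frac{\alpha_n(p)}{\alpha_n}\le e^{-3x/4}+\frac x7\mathbf 1_{\{x<1/4\}}+\frac12(2p-1)_+^n.$$
It remains to check that the right side is at most $m(p)$.

- If $x\ge1$, the last term vanishes and (10) applies.
- If $1/4\le x<1$, the last term is at most $\frac12(0.6)^8<0.01$. By (10), $m(p)-e^{-3x/4}\ge\frac12(1-e^{-3/56})>0.02$.
- If $x<1/4$, then $n(1-p)^2\ge n\varepsilon^2\ge3/2$ by (9). So $(2p-1)^n\le e^{-2n(1-p)}\le e^{-3/x}\le x/20$, and (11) applies. ∎

Lemma 5.4 does not cover masses above $1-\varepsilon$, which can occur when only one type is separated. The next lemma handles that case for the original tie rule.

**Lemma 5.5.** *If $n$ is even and $\beta_n\le1/10$, then $\alpha_n(p)\le\alpha_n$ for all $p\in[\varepsilon,1]$.*

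*Proof.* Let $j=n-1$ and $P_i=\Pr[S_j^p=i]$. Differentiating the step probabilities gives $\frac d{dp}\alpha_n(p)=\frac n2(P_1-P_0)$. We show that $P_1\ge P_0$ for $\varepsilon<p<1$. If $n=2$, then $\varepsilon\ge4/5$ and $P_1=a\ge1-p=P_0$.

Let $n\ge4$. Put $W=1-p+rC$ and $J=\mathbb E[(1-C^2)W^{j-1}]\ge0$. Note that $W\le1-\varepsilon^2/(p+r)\le s$. Integration by parts in the angle gives $\mathbb E[CW^j]=jrJ$. Extracting coefficients of $(1-p+a\zeta+b/\zeta)^j$ on the circle $|\zeta|=\sqrt{b/a}$ gives
$$P_0=\mathbb EW^j,\qquad P_1=\sqrt{a/b}\ \mathbb E[CW^j]=2ajJ.$$

The variable $2(1-C^2)-(1-C)=(1-C)(1+2C)$ has mean zero and changes sign once, from negative to positive. Since $j$ is odd, $W^j$ increases with $C$. Consequently
$$\mathbb E[(1-C)W^j]\le2\mathbb E[(1-C^2)W^j]\le2sJ.$$
Thus $P_1-P_0\ge(j(2a-r)-2s)J\ge(j\varepsilon-2s)J$. By Lemma 5.3, $nL\ge1.64$. Hence $(j\varepsilon/s)^2=(n-1)^2(e^L-1)\ge(n-1)^2(e^{1.64/n}-1)$, which exceeds $4$ for $n\ge4$. ∎

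*Proof of Theorem 3.1.* Let $p_1,\dots,p_k$ be the masses of the separated types. We claim that
$$\sum_i\beta_n(p_i)\le\beta_n\ \text{ in (a) and (c)},\qquad\sum_i\alpha_n(p_i)\le\alpha_n\ \text{ in (b)}.$$
For $k\le1$, use Lemmas 5.1 and 5.5. For $k\ge2$, every $p_i$ lies in $[\varepsilon,1-\varepsilon]$, so Lemma 5.4 applies. The number $m(p_i)$ is the probability that at least two of three independent rows have the $i$th type. These events are disjoint, so $\sum_i m(p_i)\le1$. This proves the claim.

The upper bounds now follow from the union bound and the domination of $S_j^{p_i}$ by the leads. For (c) we use the last statement of Lemma 5.2. For sizes $j\ge n$ in (b), note that
$$2\alpha_j(p)=\mathbb E[(1+\varepsilon/Y)(1-Y)^j]\le2\alpha_n(p),$$
because $n$ is even and $|1-Y|<1$.

The lower bound in (a) is part of Lemma 5.1. Equality in (b) and (c) holds for a single type of mass $1$ and gap $-\varepsilon$, on which $\varphi^M_{\mathrm{id}}$ fails exactly when the lead is at most $0$. ∎

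### 5.3 Proof of Theorem 3.3

We first solve the limiting optimization problem. Put $g(x)=-\ln\Phi(x^{-1/2})$ with $g(0)=0$, and let
$$\Pi_z(\mathbf p)=\prod_{i:\,p_i>0}\Phi(z/\sqrt{p_i})=\exp\Big(-\sum_ig(p_i/z^2)\Big).$$
Let $\mathbf u_k$ be the vector with $k$ entries equal to $1/k$.

**Lemma 5.6.** *The equation $\Phi(z)=\Phi(\sqrt2z)^2$ has a unique positive root $z_*$, and $\Phi(\sqrt2z)^2<\Phi(z)$ for $0<z<z_*$.*

*Let $z>0$ and $1\le K\le\infty$. Suppose that $\mathbf p$ minimizes $\Pi_z$ among nonnegative sequences with sum at most $1$ and at most $K$ nonzero entries. Then its nonzero entries form some $\mathbf u_k$. If $k\ge2$, then $g''(1/(kz^2))<0$. If $z>z_*$, then $k=1$.*

*Proof.* With $u=x^{-1/2}$ and $\kappa(u)=u(u+h(-u))$, differentiation gives
$$g'(x)=\frac{u^3\phi(u)}{2\Phi(u)},\qquad \frac{d\ln g'(x)}{d\ln u}=3-\kappa(u),\qquad\frac{g''(x)}{g'(x)}=\frac{u^2}2(\kappa(u)-3).$$
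By [6], $u+h(-u)$ is positive, increasing and convex for $u>0$. So $\kappa$ increases from $0$ to $\infty$ and is strictly convex, also as a function of $\ln u$. It follows that $g''$ is positive below some $x_0$ and negative above it. The derivative $g'$ tends to $0$ at both ends of $(0,\infty)$.

We claim that
$$0<x<y\ \text{ and }\ g'(x)=g'(y)\quad\Longrightarrow\quad g''(x)+g''(y)>0.\tag{18}$$
Let $u_1=x^{-1/2}>u_2=y^{-1/2}$. The integral of $\kappa-3$ with respect to $\ln u$ from $u_2$ to $u_1$ is zero. By monotonicity and strict convexity, $\kappa(u_1)-3>3-\kappa(u_2)>0$. Since $u_1>u_2$, the formula for $g''/g'$ gives (18).

By (18), two unequal positive entries of $\mathbf p$ would violate the first- or second-order condition for moving mass between them. As $g$ is strictly increasing, the entries sum to $1$. Hence the positive entries form some $\mathbf u_k$. If $k\ge2$, the second-order condition also gives $g''(1/(kz^2))\le0$.

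To exclude equality, let $x(c)<x_0<y(c)$ be the solutions of $g'=c$ for $0<c<g'(x_0)$. By (18), the derivative $1/g''(x(c))+1/g''(y(c))$ of $x(c)+y(c)$ is negative. Letting $c$ increase to $g'(x_0)$ shows that $x(c)+y(c)>2x_0$. Therefore $g'(2x_0-x)>g'(x)$ for $0<x<x_0$, and integration gives $g(2x_0)>2g(x_0)$. So if $1/(kz^2)=x_0$, merging two entries would lower $\Pi_z$.

Finally, $xg'(x)-g(x)$ starts at $0$, has derivative $xg''(x)$, and tends to $-\ln2$. So $g(x)/x$ strictly increases up to some $x_1$ and then strictly decreases. Hence $g(x)=2g(x/2)$ has a unique positive root $x_*$, and $x_1<x_*<2x_1$. For $x>x_*$ we have $g(x)<2g(x/2)$. For $x<x_*$ we have $g(x)>2g(x/2)\ge kg(x/k)$ for all $k\ge2$. The remaining claims follow with $z_*=x_*^{-1/2}$. ∎

*Proof of Theorem 3.3.* Take any sequence of triples $(n,\varepsilon,\tau)$ with $n\to\infty$ and $z_n:=\varepsilon\sqrt n\ge\eta$. It suffices to prove the assertions along a subsequence. If $z_n\to\infty$, they follow from Theorem 3.1(a), since $\beta_n\to0$ and the minimum in (3) tends to $1$. So assume that $z_n\to z<\infty$ and that $2^{|\tau|}$ converges to some $K\le\infty$.

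**Step 1: two approximations.** Fix $c>0$. Uniformly over profiles whose entries are all at least $c$,
$$G_n(\mathbf p)=\Pi_{z_n}(\mathbf p)+O(1/n).\tag{19}$$
To see this, condition on the numbers $n_i$ of rows of each type. The votes are then independent, and the $i$th uses a coin of bias $\varepsilon/p_i$. Outside an event of exponentially small probability, $n_i\ge np_i/2$ for all $i$. By Lemma 5.3, the $i$th vote is then correct with probability $\Phi(z_n\sqrt{n_i/n}/p_i)+O(1/n)$. Expand the product in the variables $n_i/n$ around $p_i$. The linear terms have mean zero and the remainder has mean $O(1/n)$, which proves (19).

Next, suppose that we delete some entries of size at most $c$ and total mass $P$. By (4) and the bound $Q(y)\le e^{-y^2/2}$, this changes each of $G_n$, $\Pi_{z_n}$ and $\Pi_z$ by at most
$$\omega(c)P,\qquad\text{where }\ \omega(c)=\sup_{0<p\le c}p^{-1}e^{-\eta^2/(2p)}\to0\ \text{ as }c\to0.\tag{20}$$

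**Step 2: the limit of the minimizers.** By Lemma 5.1, choose a minimizer $\mathbf p^{(n)}$ of $G_n$ with sum $1$, and sort its entries in decreasing order. Pad it with zeros and pass to a subsequence that converges entrywise to some $\mathbf p^*$. By (19) and (20), $G_n(\mathbf p^{(n)})\to\Pi_z(\mathbf p^*)$.

Every finite positive vector with sum at most $1$ and at most $K$ entries is a profile for large $n$. Comparing with these vectors, and truncating infinite ones, shows that $\mathbf p^*$ minimizes $\Pi_z$. By Lemma 5.6, $\mathbf p^*=\mathbf u_k$ for some $k$, and $k=1$ if $\eta>z_*$. This proves (3). Indeed, $\Phi(z_n\sqrt j)^j\to1$ as $j\to\infty$ uniformly in $n$, so only boundedly many terms compete in its minimum.

**Step 3: there are no small entries.** Let $P_n$ be the sum of the entries of $\mathbf p^{(n)}$ after the $k$th, so $P_n\to0$. Suppose that $P_n>0$ infinitely often. For those $n$ we have $P_n\ge\varepsilon\ge\eta/\sqrt n$, and so $1/n=o(P_n)$.

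By (20), deleting these entries raises $G_n$ by $o(P_n)$. By (19), adding $P_n$ to the first entry then lowers $G_n$ by at least $c'P_n-O(1/n)$, where $c'>0$ is a constant. This contradicts minimality. So $\mathbf p^{(n)}$ has exactly $k$ positive entries for large $n$. If $k=1$, we are done.

**Step 4: the entries are exactly equal.** Let $k\ge2$. Put $\sigma_i=\sqrt{1-\varepsilon^2/p_i^2}$ and $X_i=p_i(1+\sigma_iC_i)$, where the $C_i$ are independent copies of $C$. Apply (7) to a coin of bias $\varepsilon/p_i$. Given $n_i$, the $i$th vote is wrong with probability $\frac12\mathbb E[(\varepsilon/X_i)(1-X_i/p_i)^{n_i}]$. Inclusion–exclusion and the multinomial generating function give
$$G_n(\mathbf p)=\sum_{I\subseteq\{1,\dots,k\}}\Big(-\frac12\Big)^{|I|}\,\mathbb E\Big[\Big(1-\sum_{i\in I}X_i\Big)^n\prod_{i\in I}\frac\varepsilon{X_i}\Big].\tag{21}$$

Choose a ball $\Omega$ around $\mathbf u_k$ in the complex hyperplane $\sum p_i=1$, so small that on $\Omega$
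$$|p_i|\ge\frac1{2k},\qquad\operatorname{Re}(p_i^{-2})\ge1,\qquad\Big|1-2\sum_{i\in H}p_i\Big|\le1\ \text{ for all }H\subseteq\{1,\dots,k\}.$$
This is possible because the last inequality is an identity for the empty and the full set, and it is strict at $\mathbf u_k$ for all other sets.

On $\Omega$ we have $\sigma_i=1-\varepsilon^2/(2p_i^2)+O(\varepsilon^4)$. Hence $0\le\operatorname{Re}\sigma_i\le1-\varepsilon^2/4$ for large $n$, and (21) is holomorphic on $\Omega$. Moreover,
$$\mathbb E|\varepsilon/X_i|\le2k\varepsilon\,\mathbb E\frac1{1+C\operatorname{Re}\sigma_i}=\frac{2k\varepsilon}{\sqrt{1-(\operatorname{Re}\sigma_i)^2}}=O(1).$$
The number $1-\sum_{i\in I}p_i(1+C_i)$ is a convex combination of the numbers $1-2\sum_{i\in H}p_i$ with $H\subseteq I$. Since $\varepsilon^2=O(1/n)$, it follows that $|1-\sum_{i\in I}X_i|\le1+O(1/n)$. So the functions $G_n$ are uniformly bounded on $\Omega$.

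By (19), they converge to $\Pi_z$ at the real points of $\Omega$. By Montel's theorem and the identity theorem, their second derivatives converge to those of $\Pi_z$ uniformly near $\mathbf u_k$. By Lemma 5.6, the Hessian of $\Pi_z$ on the real hyperplane is positive definite at $\mathbf u_k$. Thus, for large $n$, the function $G_n$ is strictly convex on a fixed real ball around $\mathbf u_k$ in that hyperplane. It is also symmetric in its arguments, so its only minimizer in this ball is $\mathbf u_k$.

Since $\mathbf p^{(n)}\to\mathbf u_k$, we have $\mathbf p^{(n)}=\mathbf u_k$ for large $n$. Lemma 5.1 completes the proof. ∎
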